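# The exact inertial threshold of a self-adaptive alternated inertial algorithm for solving monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for alternated inertial methods usually rest on the Fejér monotonicity of the even iterates, and this limits the inertial parameter. For the sum of a Lipschitz continuous monotone operator and a maximally monotone operator, Tan and Qin [Ann. Math. Sci. Appl. **8** (2023), 321–345] proved weak convergence of a self-adaptive projection and contraction algorithm with relaxation $\lambda\in(0,2)$ and alternated inertia $0\le\nu<2/\lambda-1$. In this paper, we determine the exact threshold $\nu^*$ of the same algorithm. It is given by a formula in $\lambda$ and the step-size factor $\psi\in(0,1)$, and it always exceeds $2/\lambda-1$. For $0\le\nu<\nu^*$, the iterates converge weakly on every solvable problem, and $R$-linearly under an error bound. For each $\nu>\nu^*$, they are unbounded on a finite-dimensional problem in which both operators are strongly monotone and Lipschitz continuous. At $\nu=\nu^*$, the iterates are bounded on every solvable problem, and both convergence statements remain true if $\lambda\le(1+\sqrt5)/2$ or $\psi\ge2/5$.

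**AMS subject classifications:** Primary 47H05, 47J25, 65K15; secondary 90C33.

**Keywords and phrases:** Inclusion problems, alternated inertia, projection and contraction method, sharp parameter range, weak convergence, linear convergence.

## 1. Introduction

The *monotone inclusion problem* is a common model for convex programs, variational inequalities and saddle-point problems; see [1]. We consider it in the form

$$\text{find } x^*\in\mathcal H\text{ such that }0\in(A+B)x^*.\tag{1}$$

Here $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, and $B:\mathcal H\to2^{\mathcal H}$ is maximally monotone. We write $\Omega$ for the set of solutions.

Splitting methods treat $A$ by evaluation and $B$ by its resolvent. The forward-backward method [2] needs more than monotonicity and Lipschitz continuity of $A$, and Tseng [3] removed this need by adding a correction step. The projection and contraction (PC) method of He [4], adapted to (1) in [5], uses a different correction: a relaxed projection onto a half-space containing $\Omega$. The same geometry underlies the method of Solodov and Svaiter [6].

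Inertial extrapolation, which goes back to Polyak [7], has been combined with the PC method in many works, for example [8, 9]. It generally destroys Fejér monotonicity. Mu and Peng [10] recovered this property for the even iterates of the proximal point method by extrapolating only at every second step. Iutzeler and Hendrickx [11] extended their result to averaged operators, with an admissible range that reads $\nu\le2/\lambda-1$ for a resolvent relaxed by $\lambda$. Alternated inertia was later used in PC methods for variational inequalities [12] and in Tseng's method [13].

The work closest to ours is that of Tan and Qin [14]. Their PC algorithm has an alternated inertial parameter $\nu$, a total relaxation $\lambda\in(0,2)$, and a self-adaptive step size governed by a factor $\psi\in(0,1)$. For $0\le\nu<2/\lambda-1$ they proved weak convergence, and also linear convergence when $B$ is strongly monotone.

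As observed in [11], alternated inertia is a form of alternated relaxation. The two relaxations are $\lambda$ and $(1+\nu)\lambda$, so the bound of [14] says that both are below $2$. Relaxations above $2$ have been studied for affine maps with real spectrum [11], for the proximal point method in convex minimization [15], and for products of two relaxed cutters that are relaxed once more before being iterated [16]. These results do not cover the PC iteration for (1). We know of no earlier convergence theorem for the algorithm of [14] with $\nu>2/\lambda-1$.

Our goal is to find the true limit for $\nu$, without changing the algorithm or the class of problems. Put

$$\kappa:=\frac{1+\psi^2}{1-\psi^2},\qquad K=K(\psi,\lambda):=\max_{\substack{z\in\mathbb C\\ |z-\kappa-i\psi|\le\kappa\psi}}\frac{|z+1-\lambda|+|z-1+\lambda|}{2},\tag{2}$$

and

$$\nu^*:=\frac1\lambda\left(1+\sqrt{1+\frac{\lambda(2-\lambda)}{K^2}}\right)-1\;>\;\frac2\lambda-1.\tag{3}$$

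For solvable problems and $0\le\nu<\nu^*$, we prove weak convergence, and linear convergence under an error bound that is weaker than strong monotonicity. Both results extend to $\nu=\nu^*$ provided that

$$\lambda\le\frac{1+\sqrt5}{2}\qquad\text{or}\qquad\psi\ge\frac25.\tag{4}$$

For every $\nu>\nu^*$, we construct a strongly monotone problem on which the algorithm diverges.

The convergence proof compares two consecutive projection steps. It shows that the *odd extrapolated points* are eventually Fejér monotone. The divergent example starts from a planar rotation, a familiar source of sharp constants (see, e.g., [17]), and lifts its orbit to a higher dimension where it can be interpolated by monotone operators. Building worst-case operators by interpolation is an idea from performance estimation [18].

Section 2 collects the tools. Section 3 states the algorithm and proves weak convergence, linear convergence and sharpness. Section 4 gives values of $\nu^*$, and Section 5 concludes. A lemma needed only for $\nu=\nu^*$ is proved in Appendix A.

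## 2. Preliminaries

We regard $\mathbb C$ as a real Hilbert space with $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$.

**Definition 2.1.** A set $G\subset\mathcal H\times\mathcal H$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in G$. It is *strongly monotone* if the right-hand side can be replaced by $\varepsilon\|x-x'\|^2$ for some $\varepsilon>0$. An operator has either property when its graph does. It is *maximally monotone* if its graph is maximal among monotone sets.

**Definition 2.2.** A sequence $\{x_n\}$ is *Fejér monotone* with respect to a set $C$ if $\{\|x_n-p\|\}$ is nonincreasing for each $p\in C$. It converges *$R$-linearly* to $p$ if $\|x_n-p\|=O(\rho^n)$ for some $\rho\in(0,1)$.

**Lemma 2.1** ([1]). *If $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous and $B$ is maximally monotone, then $A+B$ is maximally monotone. In particular, $\Omega$ is closed and convex, and $x\in\Omega$ whenever $y_n\in(A+B)x_n$, $x_n\rightharpoonup x$ and $y_n\to0$.*

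**Lemma 2.2** ([19]). *Let $\emptyset\ne C\subset\mathcal H$. Suppose that $\{\|x_n-p\|\}$ converges for each $p\in C$ and that $C$ contains all weak sequential cluster points of $\{x_n\}$. Then $\{x_n\}$ has a weak limit in $C$.*

The next lemma is a standard use of Minty's change of variables [20].

**Lemma 2.3.** *Let $\dim\mathcal H<\infty$ and $\varepsilon\in(0,1/2)$. Suppose that a nonempty set $G\subset\mathcal H\times\mathcal H$ satisfies*

$$\langle x-x',y-y'\rangle\ge\varepsilon\left(\|x-x'\|^2+\|y-y'\|^2\right),\quad\forall(x,y),(x',y')\in G.\tag{5}$$

*Then $G$ lies in the graph of a strongly monotone and Lipschitz continuous map $F:\mathcal H\to\mathcal H$.*

*Proof.* Inequality (5) is equivalent to the map $x+y\mapsto x-y$, $(x,y)\in G$, being well defined and Lipschitz continuous with constant $\sqrt{(1-2\varepsilon)/(1+2\varepsilon)}<1$. By Kirszbraun's theorem [21], it extends to a map $T:\mathcal H\to\mathcal H$ with the same constant. The contraction principle shows that $I+T$ is bijective. Hence $F(\frac12(u+Tu)):=\frac12(u-Tu)$ defines a map on $\mathcal H$. Its graph contains $G$ and satisfies (5), so $F$ is strongly monotone and $\varepsilon^{-1}$-Lipschitz continuous. □

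Throughout the paper we write

$$c:=1-\lambda\in(-1,1),\qquad\Phi(z):=\frac{|z+c|+|z-c|}2,\qquad\mathcal D:=\{z\in\mathbb C:|z-\kappa-i\psi|\le\kappa\psi\},$$

so that $K=\max_{\mathcal D}\Phi$.

**Lemma 2.4.** *Let $z=x+iy$.*

(i) *$\Phi$ is convex and nondecreasing in $|x|$ and in $|y|$. For $y\ne0$, it is an even and strictly convex function of $x$.*

(ii) *$|z|\le\Phi(z)\le\sqrt{|z|^2+c^2}$, and $\Phi(tz)\le t\Phi(z)$ for $t\ge1$.*

(iii) *$\Phi(z)^2=\sup_{|\theta|<\pi/2}\left[c^2\cos^2\theta+(x\sin\theta+y\cos\theta)^2\right]$.*

(iv) *$K\ge\kappa(1+\psi)$, and $K$ is a locally Lipschitz function of $\psi\in[0,1)$.*

*Proof.* The function $\Phi$ is convex and even in each of $x$ and $y$, and $x\mapsto\sqrt{(x\pm c)^2+y^2}$ is strictly convex for $y\ne0$. This gives (i).

The first two bounds in (ii) follow from the triangle inequality and the parallelogram law. For the third, note that $\Phi(tz)/t=\frac12(|z+c/t|+|z-c/t|)$ and that $\Phi(z)$ is even and convex in $c$.

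The quadratic form in (iii) has trace $|z|^2+c^2$ and determinant $c^2x^2$. Its eigenvalues are therefore $\frac14(|z+c|\pm|z-c|)^2$, which gives (iii).

Finally, $\kappa(1+\psi)+i\psi\in\mathcal D$, the function $\Phi$ is $1$-Lipschitz continuous, and the center and radius of $\mathcal D$ are smooth in $\psi$. This proves (iv). □

## 3. Main results

In this section, we state the algorithm, prove its weak and linear convergence, and show that $\nu^*$ cannot be increased. We use the following conditions.

- **(C1)** $\Omega\ne\emptyset$.
- **(C2)** $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, and $B:\mathcal H\to2^{\mathcal H}$ is maximally monotone.
- **(C3)** $\zeta_1>0$, $\lambda\in(0,2)$, $\psi\in(0,1)$, $\nu\ge0$, $\xi_n\ge1$ and $\tau_n\ge0$, with $\sum_n(\xi_n-1)<\infty$ and $\sum_n\tau_n<\infty$.
- **(C4)** Either $\nu<\nu^*$, or $\nu=\nu^*$ and (4) holds.

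---

**Algorithm 3.1** (Tan and Qin [14])

**Initialization:** Fix parameters as in (C3), take $u_0,u_1\in\mathcal H$, and put $n:=1$.

*Step 1.* Put $s_n=u_n$ if $n$ is even, and $s_n=u_n+\nu(u_n-u_{n-1})$ if $n$ is odd.

*Step 2.* Put $p_n=(I+\zeta_nB)^{-1}(I-\zeta_nA)s_n$. Stop if $p_n=s_n$.

*Step 3.* Put $u_{n+1}=s_n-\lambda\delta_nr_n$, where

$$r_n=s_n-p_n-\zeta_n(As_n-Ap_n),\qquad\delta_n=\frac{\langle s_n-p_n,r_n\rangle}{\|r_n\|^2}.$$

*Step 4.* Put

$$\zeta_{n+1}=\min\left\{\frac{\psi\|s_n-p_n\|}{\|As_n-Ap_n\|},\ \xi_n\zeta_n+\tau_n\right\},\tag{6}$$

where the quotient is $+\infty$ if $As_n=Ap_n$. Increase $n$ by one and return to Step 1.

---

**Remark 3.1.** The algorithm is written in [14] with two relaxation parameters $\alpha\in(0,2)$ and $\chi\in(0,1]$, which enter only through $\lambda=\alpha\chi$. We set $\delta_n=0$ if $r_n=0$; we shall see that this happens at most finitely often. If the algorithm stops, then $p_n\in\Omega$. We therefore consider only runs that do not stop.

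**Remark 3.2.** Put $d_n:=s_n-p_n$, $g_n:=\delta_nr_n$ and $\Lambda:=(1+\nu)\lambda$. Steps 1–3 give

$$r_n\in\zeta_n(A+B)p_n,\qquad s_{n+1}=s_n-\lambda_ng_n,\qquad\lambda_n:=\begin{cases}\lambda,&n\text{ odd},\\ \Lambda,&n\text{ even}.\end{cases}\tag{7}$$

Moreover, by (3),

$$\nu-\nu^*\ \text{ has the same sign as }\ \Lambda(\Lambda-2)K^2-\lambda(2-\lambda).\tag{8}$$

We begin with the known behavior of the step sizes (cf. [14, Lemma 3.1]).

**Lemma 3.1.** *Under (C2) and (C3), $\sum_n|\zeta_{n+1}-\zeta_n|<\infty$ and $\{\zeta_n\}$ has a positive limit.*

*Proof.* Induction in (6) gives $\min\{\zeta_1,\psi/L\}\le\zeta_n\le(\zeta_1+\sum_k\tau_k)\prod_k\xi_k$. The positive part of $\zeta_{n+1}-\zeta_n$ is at most $(\xi_n-1)\zeta_n+\tau_n$, which is summable. Since $\{\zeta_n\}$ is bounded below, the negative parts are summable too. □

The next definition records what is known about the pair $(d_n,r_n)$.

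**Definition 3.1.** Let $\psi\in(0,1)$. A pair $(d,r)\in\mathcal H\times\mathcal H$ with $d\ne0$ is *$\psi$-admissible* if

$$\|d-r\|\le\psi\|d\|\qquad\text{and}\qquad\langle d-r,d\rangle\ge0.$$

Then $r\ne0$, and we put

$$\delta:=\frac{\langle d,r\rangle}{\|r\|^2},\qquad g:=\delta r,\qquad h:=d-g,\qquad\epsilon:=\frac{\|h\|}{\|r\|}.$$

Thus $h\perp r$. The quantities attached to a second pair $(d',r')$ carry primes.

**Lemma 3.2.** *Let $(d,r)$ be $\psi$-admissible and $R:=\psi/(1-\psi^2)$. Then*

$$\delta\ge\frac1{1+\psi^2},\qquad\epsilon\le R(2\delta-1),\qquad(1+\psi^2)(\delta+i\epsilon)+i\psi\in\mathcal D,\tag{9}$$

*and*

$$\|r\|\le2\|g\|,\qquad\|g\|\le\|d\|\le\frac{\|g\|}{\sqrt{1-\psi^2}}.\tag{10}$$

*Proof.* After division by $\|r\|^2$, the two defining inequalities read

$$\delta\le\delta^2+\epsilon^2\le\frac{2\delta-1}{1-\psi^2}.\tag{11}$$

Comparing the outer terms gives $\delta\ge1/(1+\psi^2)$. The right inequality is equivalent to $|\delta+i\epsilon-(1-\psi^2)^{-1}|\le R$, which is the last claim in (9). Put $t=2\delta-1>0$. Since $4R^2+1=\kappa^2$, we have

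$$R^2t^2-\epsilon^2\ge R^2t^2+\frac{(1+t)^2}4-\frac t{1-\psi^2}=\frac{(\kappa t-1)^2}4\ge0.$$

This proves (9). The bounds (10) follow from $\delta\ge1/2$, from $g\perp h$, and from (11) together with $2\delta-1\le\delta^2$. □

The following estimate is the key to the larger range of $\nu$.

**Lemma 3.3.** *Let $(d,r)$ and $(d',r')$ be $\psi$-admissible, let $q>0$, and suppose that*

$$\langle r'-qr,\ d-\lambda g-d'\rangle\ge0.\tag{12}$$

*Then $\|g'\|\le\max\{1,q\}K\|g\|$.*

*Proof.* By homogeneity we may assume $\|g\|=1$. Let $t=\|g'\|$, let $\phi\in[0,\pi]$ be the angle between $g$ and $g'$, and put

$$x=\frac{q\delta'}\delta,\qquad y=\frac{\epsilon+q\epsilon'}\delta,\qquad Z=x+iy.$$

Multiplying (12) by $\delta'$ gives $\langle g'-xg,\ cg+h-g'-h'\rangle\ge0$. Since $h\perp g$ and $h'\perp g'$, we have

$$\langle g',h\rangle\le\frac\epsilon\delta\,t\sin\phi,\qquad\langle g,h'\rangle\le\frac{\epsilon'}{\delta'}\,t\sin\phi.$$

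Consequently,

$$\begin{aligned}t^2+cx&\le(x+c)\langle g,g'\rangle+\langle g',h\rangle+x\langle g,h'\rangle\\&\le t\big((x+c)\cos\phi+y\sin\phi\big)\le t|Z+c|.\end{aligned}\tag{13}$$

Because $|Z+c|^2-4cx=|Z-c|^2$, the larger root of the polynomial $t^2-|Z+c|t+cx$ is $\Phi(Z)$. Hence, by Lemma 2.4(i) and (ii),

$$t\le\Phi(Z)\le\max\{1,q\}\Phi(Z_1),\qquad Z_1:=\frac{\delta'+i(\epsilon+\epsilon')}{\delta}.$$

It remains to prove $\Phi(Z_1)\le K$. By (9),

$$\theta:=\frac1{(1+\psi^2)\delta}\in(0,1],\qquad W:=(1+\psi^2)(\delta'+i\epsilon')+i\psi\in\mathcal D,$$

and

$$\frac\epsilon\delta\le2R-\frac R\delta=\theta\psi+2R(1-\theta).$$

Thus $\operatorname{Re}Z_1=\theta\operatorname{Re}W$ and $0\le\operatorname{Im}Z_1\le\theta\operatorname{Im}W+2R(1-\theta)$. The highest point of $\mathcal D$ is $\kappa+2iR$, so Lemma 2.4(i) gives $\Phi(2iR)<\Phi(\kappa+2iR)\le K$. By monotonicity and convexity of $\Phi$,

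$$\Phi(Z_1)\le\theta\Phi(W)+(1-\theta)\Phi(2iR)\le K.\tag{14}$$

This proves the lemma. □

Inequality (12) will come from the monotonicity of $A+B$. Under (4), the separate monotonicity of $A$ and $B$ rules out equality. The proof is given in Appendix A.

**Lemma 3.4.** *Assume (4). Let $(d,r)$ and $(d',r')$ be $\psi$-admissible, and put $s'=d-\lambda g$ and $p'=s'-d'$. Suppose that there is $b\in\mathcal H$ such that $\langle r'-r-b,p'\rangle\ge0$ and the set*

$$\{(0,0),\ (d,d-r),\ (p',b),\ (s',b+d'-r')\}\tag{15}$$

*is monotone. Then $\|g'\|<K\|g\|$.*

**Lemma 3.5.** *Let (C1)–(C3) hold. There is $n_0$ such that, for all $p\in\Omega$ and $n\ge n_0$,*

$$\|g_n\|\le\|s_n-p\|,\qquad\|u_{n+1}-p\|\le\|s_n-p\|.\tag{16}$$

*There are also numbers $K_n$ with $\sum_{n\ge n_0}|K_n-K|<\infty$ such that, for odd $n\ge n_0$, we have $\|g_{n+1}\|\le K_n\|g_n\|$ and*

$$\|s_{n+2}-p\|^2\le\|s_n-p\|^2-\lambda(2-\lambda)\|g_n\|^2+\Lambda(\Lambda-2)\|g_{n+1}\|^2.\tag{17}$$

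*If (C4) holds as well, then there are $\beta>0$ and $n_1\ge n_0$ such that*

$$\|s_{n+2}-p\|^2\le\|s_n-p\|^2-\beta\|g_n\|^2,\quad\forall p\in\Omega,\ \forall\text{ odd }n\ge n_1.\tag{18}$$

*Proof.* Put $\psi_n=\psi\zeta_n/\zeta_{n+1}$. By Lemma 3.1, $\psi_n\to\psi$, so there is $n_0$ with $\psi_n<1$ for $n\ge n_0$. We have $d_n-r_n=\zeta_n(As_n-Ap_n)$. Thus (6) and the monotonicity of $A$ show that $(d_n,r_n)$ is $\psi_n$-admissible for $n\ge n_0$. In particular, $r_n\ne0$ and $\delta_n>0$.

For $p\in\Omega$, (7) gives $\langle p_n-p,r_n\rangle\ge0$, and so $\langle s_n-p,g_n\rangle\ge\langle d_n,g_n\rangle=\|g_n\|^2$. It follows that $\|g_n\|\le\|s_n-p\|$ and

$$\|s_n-tg_n-p\|^2\le\|s_n-p\|^2-t(2-t)\|g_n\|^2,\quad\forall t\ge0.$$

This yields (16) and (17).

Let $n\ge n_0$ be odd. Then $p_{n+1}-p_n=d_n-\lambda g_n-d_{n+1}$. By (7) and the monotonicity of $A+B$, the pairs $(d_n,r_n)$ and $(d_{n+1},r_{n+1})$ satisfy (12) with $q=\zeta_{n+1}/\zeta_n$. Lemma 3.3 gives $\|g_{n+1}\|\le K_n\|g_n\|$, where

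$$K_n:=\max\{1,\zeta_{n+1}/\zeta_n\}\,K\big(\max\{\psi_n,\psi_{n+1}\},\lambda\big).$$

Lemmas 3.1 and 2.4(iv) imply $\sum|K_n-K|<\infty$. In particular,

$$\ell:=\limsup_{n\to\infty,\ n\text{ odd}}\frac{\|g_{n+1}\|}{\|g_n\|}\le K.$$

We claim that $\ell<K$ if (4) holds. Suppose instead that $\ell=K$, and put $b_n=\zeta_n(Ap_{n+1}-Ap_n)$. By (10) and the Lipschitz continuity of $A$, the five vectors

$$d_n,\quad r_n,\quad d_{n+1},\quad r_{n+1},\quad b_n,$$

divided by $\|g_n\|$, stay bounded for odd $n$. Map their span into $\mathbb R^5$ by a linear isometry. Along a subsequence that realizes $\ell$, the normalized vectors converge to some $d,r,d',r',b$. The limit pairs have $\|d\|\ge1$ and $\|d'\|\ge K$, they are $\psi$-admissible, and $\|g\|=1$, $\|g'\|=K$.

The monotone map $x\mapsto\zeta_n(A(p_n+x)-Ap_n)$ sends the points $0$, $d_n$, $p_{n+1}-p_n$ and $s_{n+1}-p_n$ to

$$0,\qquad d_n-r_n,\qquad b_n,\qquad b_n+\frac{\zeta_n}{\zeta_{n+1}}(d_{n+1}-r_{n+1}),$$

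respectively. Hence the set (15) is monotone. The monotonicity of $B$ gives

$$\Big\langle\frac{\zeta_n}{\zeta_{n+1}}r_{n+1}-r_n-b_n,\ p_{n+1}-p_n\Big\rangle\ge0,$$

and in the limit $\langle r'-r-b,p'\rangle\ge0$. This contradicts Lemma 3.4 and proves the claim.

By (8), each alternative in (C4) now gives $\max\{\Lambda(\Lambda-2),0\}\,\ell^2<\lambda(2-\lambda)$. Therefore (18) follows from (17). □

We are ready for the first main result.

**Theorem 3.1** (Weak convergence). *Under (C1)–(C4), the sequence $\{u_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$. Moreover, a tail of $\{s_{2k+1}\}$ is Fejér monotone with respect to $\Omega$.*

*Proof.* Fejér monotonicity is contained in (18). Summing (18) shows that $g_n\to0$ along the odd indices. Since $\|g_{n+1}\|\le K_n\|g_n\|$ for large odd $n$, the whole sequence $\{g_n\}$ tends to zero. By (10), $s_n-p_n\to0$ and $r_n\to0$.

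Every weak sequential cluster point of $\{s_{2k+1}\}$ is thus one of $\{p_{2k+1}\}$. It lies in $\Omega$ by (7) and Lemmas 2.1 and 3.1. Lemma 2.2 gives $s_{2k+1}\rightharpoonup p^*\in\Omega$. Finally, $s_{n+1}-s_n=-\lambda_ng_n\to0$ and $u_{n+1}-s_n=-\lambda g_n\to0$, so $u_n\rightharpoonup p^*$. □

For the linear rate, we replace the strong monotonicity of $B$ by an error bound, as is classical for projection methods [22].

- **(C5)** For each bounded set $U\subset\mathcal H$, there are $M,\varepsilon>0$ such that $\operatorname{dist}(x,\Omega)\le M\|y\|$ whenever $x\in U$, $y\in(A+B)x$ and $\|y\|\le\varepsilon$.

Given (C1), this condition holds if $A+B$ is strongly monotone. It also holds if $\dim\mathcal H<\infty$ and the graph of $A+B$ is a finite union of polyhedra [23]. It does not require the solution to be unique.

**Theorem 3.2** (Linear convergence). *Under (C1)–(C5), the sequence $\{u_n\}$ of Algorithm 3.1 converges $R$-linearly to a point of $\Omega$.*

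*Proof.* By the preceding proof, $\{p_n\}$ is bounded and $r_n/\zeta_n\to0$. So (C5), (7) and (10) provide $M'>\sqrt\beta$ such that

$$\operatorname{dist}(s_n,\Omega)\le\|d_n\|+\frac M{\zeta_n}\|r_n\|\le M'\|g_n\|$$

for large $n$. Let $\bar s_n$ be the projection of $s_n$ onto $\Omega$. Taking $p=\bar s_n$ in (18), we obtain

$$\operatorname{dist}(s_{n+2},\Omega)^2\le\left(1-\beta/M'^2\right)\operatorname{dist}(s_n,\Omega)^2$$

for large odd $n$.

Let $p^*$ be the weak limit from Theorem 3.1. Fejér monotonicity and weak lower semicontinuity of the norm give $\|p^*-\bar s_n\|\le\|s_n-\bar s_n\|$ for these $n$. Using (16) and $s_{n+1}=u_{n+1}$, we conclude that

$$\|u_{n+2}-p^*\|\le\|u_{n+1}-p^*\|\le\|s_n-p^*\|\le2\operatorname{dist}(s_n,\Omega).$$

The right-hand side decays geometrically along the odd indices. □

We now turn to sharpness. The first step is an expanding orbit in the plane.

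**Lemma 3.6.** *Let $\nu>\nu^*$. There are $\sigma,\gamma\in\mathbb C$ with $\operatorname{Re}\sigma>0$ and $|\gamma|>1$, a $2$-periodic complex sequence $\{\omega_k\}$ with*

$$|\omega_k-1|<\psi|\omega_k|,\qquad\operatorname{Re}\omega_k<|\omega_k|^2,\tag{19}$$

*and nonzero complex numbers $z_k,v_k$, $k\ge1$, such that*

$$z_k=(\sigma+\omega_k)v_k,\qquad z_{k+1}=z_k-\lambda_k(\operatorname{Re}\omega_k)v_k,\qquad(z_{k+2},v_{k+2})=\gamma(z_k,v_k).\tag{20}$$

*Moreover, the $z_k$ are pairwise distinct, and so are the $v_k$.*

*Proof.* Let $Z=x+iy$ maximize $\Phi$ on $\mathcal D$. By Lemma 2.4(i) and the symmetry of $\mathcal D$, we may assume $x\ge\kappa$. By (8) and Lemma 2.4(iii), there is $\theta\in(-\pi/2,\pi/2)$ such that

$$\Lambda(\Lambda-2)F>\lambda(2-\lambda),\qquad F:=c^2\cos^2\theta+(x\sin\theta+y\cos\theta)^2.$$

Start with

$$\omega_1=\frac{1-i\psi}{1+\psi^2},\qquad\omega_2=\frac{Z-i\psi}{1+\psi^2},\qquad\sigma=-i\,\frac{x\tan\theta+y-\psi}{1+\psi^2},$$

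and define

$$\gamma_k:=1-\frac{\lambda_k\operatorname{Re}\omega_k}{\sigma+\omega_k},\qquad\gamma:=\gamma_1\gamma_2.$$

Then $\gamma_1=1-\lambda/(1-i(x\tan\theta+y))$ and $\gamma_2=1-\Lambda/(1-i\tan\theta)$, so

$$|\gamma|^2=\frac{F}{F+\lambda(2-\lambda)\cos^2\theta}\,\big(1+\Lambda(\Lambda-2)\cos^2\theta\big)>1.$$

Condition (19) says that $1-1/\omega_k$ lies in the open half-disc $\{w:|w|<\psi,\ \operatorname{Re}w>0\}$. Our two values lie in its closure. Indeed, $1-1/\omega_1=-i\psi$, while $Z\in\mathcal D$ gives $|\omega_2-1|\le\psi|\omega_2|$ and $x\ge\kappa$ gives $\operatorname{Re}\omega_2>1$. After a small perturbation of $\omega_1$, $\omega_2$ and $\sigma$, we therefore have (19), $\operatorname{Re}\sigma>0$ and $|\gamma|>1$. Now (20) holds with $z_1=1$, $z_{k+1}=\gamma_kz_k$ and $v_k=z_k/(\sigma+\omega_k)$.

For distinctness, it suffices that neither of the numbers

$$z_2/z_1=\gamma_1,\qquad v_2/v_1=\gamma_1(\sigma+\omega_1)/(\sigma+\omega_2)$$

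is an integer power of $\gamma$. Regard all three as rational functions of $t=\operatorname{Im}\omega_2$, with the other data fixed. The function $\gamma$ is nonconstant and tends to $\gamma_1\ne0$ as $t\to\infty$. The function $z_2/z_1$ is a constant different from $1$, and $v_2/v_1$ tends to $0$. Hence each equation $z_2/z_1=\gamma^j$ or $v_2/v_1=\gamma^j$, $j\in\mathbb Z$, has finitely many solutions $t$. A further small change of $t$ avoids this countable set. □

**Theorem 3.3** (Sharpness). *Fix any parameters satisfying (C3) with $\nu>\nu^*$. There are a finite-dimensional space $\mathcal H$, strongly monotone and Lipschitz continuous maps $A,B:\mathcal H\to\mathcal H$, and starting points $u_0=u_1$ for which Algorithm 3.1 has $\zeta_n\equiv\zeta_1$ and $\|u_{2n}\|\to\infty$ geometrically. This problem satisfies (C1), (C2) and (C5).*

*Proof.* Take the data of Lemma 3.6, and put

$$\rho=|\gamma|^{1/2}>1,\qquad\mu=\tfrac12\operatorname{Re}\sigma,\qquad E_{kl}=\rho^{2\max\{k,l\}}.$$

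Let $m$ be a positive integer, to be fixed in Step 3. Until then, the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are independent of $k$, $l$ and $m$.

By (20), $|z_k|\asymp|v_k|\asymp\rho^k$. We also have

$$|z_k-z_l|^2\gtrsim E_{kl},\qquad|v_k-v_l|^2\gtrsim E_{kl},\qquad k\ne l.\tag{21}$$

Indeed, the quotients of the left sides by $E_{kl}$ are positive, depend only on $l-k$ and the parity of $k$, and are bounded away from zero for large $|l-k|$.

*Step 1: lifting the orbit.* Let $\mathcal H=\mathbb C\times\mathbb R^{2m+1}$, and let $\mathbf e_k$ be the standard basis vectors of $\mathbb R^{2m+1}$, with indices read modulo $2m+1$. Using (19), define $\eta_k>0$ by

$$(1-\psi^2)\eta_k^2=\big(\psi^2|\omega_k|^2-|\omega_k-1|^2\big)|v_k|^2,$$

so that $\eta_k\asymp\rho^k$. Put

$$s_k=(z_k,0),\qquad r_k=(v_k,0),\qquad p_k=(\sigma v_k,\eta_k\mathbf e_k),$$

$$d_k=s_k-p_k=(\omega_kv_k,-\eta_k\mathbf e_k),\qquad w_k=d_k-r_k.$$

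Direct computation gives

$$\|w_k\|=\psi\|d_k\|,\qquad\langle d_k,r_k\rangle=(\operatorname{Re}\omega_k)\|r_k\|^2,\qquad\langle w_k,d_k\rangle\ge\eta_k^2,\tag{22}$$

$$\langle r_k,p_l\rangle+\langle r_l,p_k\rangle=4\mu\langle r_k,r_l\rangle.\tag{23}$$

*Step 2: prescribing the operator values.* Put $W_{kl}=\langle w_k,d_l\rangle+\langle w_l,d_k\rangle$. Then $|W_{kl}|\lesssim\rho^{k+l}$ and $W_{kk}\gtrsim E_{kk}$. By (21), we can fix $C>0$, independent of $m$, such that

$$S_{kl}:=C\|s_k-s_l\|^2+\mu\|r_k-r_l\|^2+W_{kl}\gtrsim E_{kl},\quad\forall k,l\ge1.$$

Define

$$\begin{aligned}D_{kl}&:=C\|s_k\|^2+\mu\|r_l\|^2,\\Y_{kl}&:=D_{kl}+D_{lk}-S_{kl}=2C\langle s_k,s_l\rangle+2\mu\langle r_k,r_l\rangle-W_{kl},\\X_{kl}&:=\frac{D_{kl}}{D_{kl}+D_{lk}}\,Y_{kl}.\end{aligned}$$

Since $D_{kl}\asymp E_{kl}$, we have

$$X_{kl}+X_{lk}=Y_{kl},\qquad|X_{kl}|\lesssim\rho^{k+l},\qquad D_{kl}-X_{kl}=\frac{D_{kl}S_{kl}}{D_{kl}+D_{lk}}\gtrsim E_{kl}.\tag{24}$$

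The intended values of $\zeta_1As_k$, $\zeta_1Ap_k$ and $\zeta_1Bp_k$ are, respectively,

$$f_k=(Cz_k,y_k),\qquad a_k=f_k-w_k,\qquad b_k=r_k-a_k.$$

We choose the vectors $y_k\in\mathbb R^{2m+1}$ so that

$$\langle f_k,p_l\rangle+\langle a_l,s_k\rangle=X_{kl}\qquad\text{whenever }|k-l|\le m.\tag{25}$$

To see that this is possible, note that the left side equals $\eta_l\langle y_k,\mathbf e_l\rangle$ plus a term of size $O(\rho^{k+l})$ that involves none of the vectors $y_j$. For fixed $k$, the indices $l$ in (25) are distinct modulo $2m+1$. So each equation determines its own coordinate of $y_k$, and we set any remaining coordinates equal to zero.

Every coordinate of $y_k$ is then $O(\rho^k)$. Since $p_l$ has only one nonzero coordinate in $\mathbb R^{2m+1}$ and $s_l$ has none, we obtain

$$|\langle u,u'\rangle|\lesssim\rho^{k+l}\qquad\text{for all }k,l\ge1,\ u\in\{f_k,a_k,b_k\},\ u'\in\{s_l,p_l\}.\tag{26}$$

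*Step 3: monotonicity.* Expanding $w_k=f_k-a_k$ and $d_l=s_l-p_l$ gives

$$\begin{aligned}W_{kl}={}&2C\langle s_k,s_l\rangle+\langle a_k,p_l\rangle+\langle a_l,p_k\rangle\\&-\big(\langle f_k,p_l\rangle+\langle a_l,s_k\rangle\big)-\big(\langle f_l,p_k\rangle+\langle a_k,s_l\rangle\big).\end{aligned}$$

Let $|k-l|\le m$. By (24), (25) and then (23),

$$\langle a_k,p_l\rangle+\langle a_l,p_k\rangle=2\mu\langle r_k,r_l\rangle=\langle b_k,p_l\rangle+\langle b_l,p_k\rangle.$$

In particular, for every $k$,

$$\langle a_k,p_k\rangle=\langle b_k,p_k\rangle=\mu\|r_k\|^2,\qquad\langle f_k,s_k\rangle=C\|s_k\|^2.\tag{27}$$

For $|k-l|\le m$, it follows that

$$\begin{aligned}\langle f_k-f_l,s_k-s_l\rangle&=C\|s_k-s_l\|^2,\\\langle a_k-a_l,p_k-p_l\rangle&=\mu\|r_k-r_l\|^2,\\\langle b_k-b_l,p_k-p_l\rangle&=\mu\|r_k-r_l\|^2,\\\langle f_k-a_l,s_k-p_l\rangle&=D_{kl}-X_{kl}.\end{aligned}$$

By (21) and (24), the first three quantities are $\gtrsim E_{kl}$ when $k\ne l$, and the fourth is $\gtrsim E_{kl}$ also when $k=l$.

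Now let $|k-l|>m$. Each of the four left sides expands into two terms of the type (27) and two terms of the type (26). The former have sum $\gtrsim E_{kl}$, and the latter are $O(\rho^{-m}E_{kl})$. Fix $m$ so large that the former dominate. Then the same lower bounds hold for all pairs of indices.

With $m$ fixed, all vectors with index $k$ have norm at most a constant times $\rho^k$. Therefore the sets

$$G_A=\{(s_k,f_k):k\ge1\}\cup\{(p_k,a_k):k\ge1\},\qquad G_B=\{(p_k,b_k):k\ge1\}$$

satisfy (5) for some $\varepsilon\in(0,1/2)$. By Lemma 2.3, there are strongly monotone and Lipschitz continuous maps $A,B$ such that the graphs of $\zeta_1A$ and $\zeta_1B$ contain $G_A$ and $G_B$. The map $B$ is maximally monotone because it is continuous, and $A+B$ has a unique zero. Thus (C1), (C2) and (C5) hold.

*Step 4: running the algorithm.* Take $u_0=u_1=s_1$. Suppose that iteration $k$ has extrapolated point $s_k$ and step size $\zeta_1$. Since

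$$(I+\zeta_1B)p_k=p_k+r_k-a_k=s_k-f_k=(I-\zeta_1A)s_k,$$

the algorithm produces $p_k\ne s_k$, and then $d_k-w_k=r_k$. By (22), $\delta_k=\operatorname{Re}\omega_k$, and the first entry of the minimum in (6) equals $\zeta_1$. The second entry is at least $\zeta_1$, so $\zeta_{k+1}=\zeta_1$. By (7) and (20), the next extrapolated point is $s_{k+1}$. Induction gives $\|u_{2n}\|=\|s_{2n}\|=|\gamma|^{n-1}|z_2|\to\infty$. □

**Corollary 3.1.** *Fix parameters satisfying (C3). Consider all runs of Algorithm 3.1, over all real Hilbert spaces, all problems satisfying (C1) and (C2), and all starting points.*

(i) *All runs are bounded if and only if $\nu\le\nu^*$.*

(ii) *If (4) holds, then all runs converge weakly to a solution if and only if $\nu\le\nu^*$.*

*Proof.* In view of Theorems 3.1 and 3.3, only boundedness at $\nu=\nu^*$ remains to be shown. In that case, (8) and Lemma 3.5 give

$$\|s_{n+2}-p\|^2\le\big(1+\Lambda(\Lambda-2)|K_n^2-K^2|\big)\|s_n-p\|^2$$

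for $p\in\Omega$ and odd $n\ge n_0$. The product of these factors is finite, so $\{s_{2k+1}\}$ is bounded. By (16), so is $\{u_n\}$. □

**Remark 3.3.** We do not decide whether all runs converge at the single value $\nu=\nu^*$ when $\lambda>(1+\sqrt5)/2$ and $\psi<2/5$. Also, the dimension and the Lipschitz constant in Theorem 3.3 depend on the parameters. Sharpness therefore refers to the self-adaptive rule (6) on the full class (C1)–(C2), which is the setting of [14]. A larger range may hold in a fixed dimension or under a prescribed bound on $L\zeta_n$.

## 4. Numerical illustration

This section evaluates formula (3). The figures describe the range of convergence and make no claim about speed.

**Example 4.1.** The largest modulus of a point of $\mathcal D$ is $K_0:=\kappa\psi+\sqrt{\kappa^2+\psi^2}$. Lemma 2.4(ii) gives

$$K_0^2\le K^2\le K_0^2+(1-\lambda)^2.\tag{28}$$

For $\lambda=1$, condition (4) holds and $K=K_0$. Thus the algorithm converges weakly on all problems satisfying (C1) and (C2) exactly when

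$$\nu\le\sqrt{1+\big(\kappa\psi+\sqrt{\kappa^2+\psi^2}\,\big)^{-2}}.$$

Table 1: The bound of [14] and the exact threshold for $\lambda=1$

| $\psi$ | $\to0$ | $0.1$ | $0.3$ | $0.5$ | $0.8$ | $\to1$ |
|---|---|---|---|---|---|---|
| Bound of [14] | $1$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $\nu^*$ | $\sqrt2$ | $1.337$ | $1.180$ | $1.073$ | $1.007$ | $1$ |

**Remark 4.1.** The gain is substantial for small $\psi$ and slight for $\psi$ near $1$. For instance, for $\lambda=1.35$ and $\psi=0.8$, the values used in [14], estimate (28) gives $\nu^*\approx0.486$, while $2/\lambda-1\approx0.481$. For every $\lambda\in(0,2)$,

$$\lim_{\psi\to0}\nu^*=\frac{1+\sqrt{1+\lambda(2-\lambda)}}\lambda-1,\qquad\lim_{\psi\to1}\nu^*=\frac2\lambda-1.$$

Hence the bound of [14], with its endpoint included, is the best one that does not depend on $\psi$.

## 5. Conclusions

We found the exact inertial threshold $\nu^*$ of the self-adaptive alternated inertial PC algorithm for solvable inclusions with a Lipschitz continuous monotone operator and a maximally monotone operator. Below $\nu^*$, the odd extrapolated points are eventually Fejér monotone. This gives weak convergence, and $R$-linear convergence under an error bound. Above $\nu^*$, even strong monotonicity of both operators does not prevent divergence. At $\nu^*$ the iterates are bounded, and they converge weakly if $\lambda\le(1+\sqrt5)/2$ or $\psi\ge2/5$.

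## Appendix A. Proof of Lemma 3.4

The monotonicity of (15) gives $\langle b,p'\rangle\ge0$, so (12) holds with $q=1$ and $\|g'\|\le K\|g\|$. Suppose, for a contradiction, that $\|g\|=1$ and $\|g'\|=K$. We keep the notation of the proof of Lemma 3.3, where now $Z=Z_1$.

*Step 1: the equality case.* We have $t=\Phi(Z)=K$, and equality in (14) forces $\theta=1$. Thus $\delta=1/(1+\psi^2)$, and (11) gives $\epsilon=\psi\delta$. Hence $Z=W$ maximizes $\Phi$ on $\mathcal D$, and $y\ge\psi>0$.

Since $t=\Phi(Z)$, all three inequalities in (13) are equalities. The last gives $\phi=\arg(Z+c)\in(0,\pi)$, so $g$ and $g'$ span a plane. The second shows that $h$ is a nonnegative multiple of the component of $g'$ orthogonal to $g$, and that $h'$ is a nonnegative multiple of the component of $g$ orthogonal to $g'$. The first gives $\langle r'-r,p'\rangle=0$, and therefore $\langle b,p'\rangle=0$.

Replace $b$ by its projection onto the plane, which preserves the hypotheses. Identify the plane with $\mathbb C$ so that $g=1$ and $g'=Ke^{i\phi}$. Then

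$$d=1+i\psi,\qquad d-r=i\psi d,\qquad s'=c+i\psi,\qquad d'=(\delta'-i\epsilon')r'.$$

Put

$$\phi'=\arg(Z-c)\in(0,\pi),\qquad\vartheta=\frac{\phi+\phi'}2,\qquad\eta=\frac{\phi-\phi'}2\in\Big(-\frac\pi2,\frac\pi2\Big).$$

The gradient of $\Phi$ at $Z$ is $\frac12(e^{i\phi}+e^{i\phi'})=e^{i\vartheta}\cos\eta$. Its real part is positive by Lemma 2.4(i), so $\vartheta\in(0,\pi/2)$. As $Z$ is a maximizer on the disc $\mathcal D$, we obtain

$$Z=\kappa+i\psi+\kappa\psi e^{i\vartheta},\qquad\delta'+i\epsilon'=\frac{1+\psi e^{i\vartheta}}{1-\psi^2}.\tag{29}$$

In particular, $x>\kappa>1>|c|$, so $\phi,\phi'\in(0,\pi/2)$. Also, $y=\psi(1+\kappa\sin\vartheta)$.

*Step 2: the inequality $\tan\eta<\psi$.* We have

$$|Z+c||Z-c|\,e^{2i\eta}=|Z|^2-c^2-2icy,\qquad|Z+c||Z-c|+|Z|^2=2K^2-c^2.$$

The half-angle formula then gives

$$\tan\eta=\frac{-cy}{K^2-c^2}.\tag{30}$$

So $\tan\eta<\psi$ is clear for $c\ge0$. For $c<0$, it is equivalent to

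$$c^2+|c|(1+\kappa\sin\vartheta)<K^2.\tag{31}$$

If $\psi\ge2/5$, then $\kappa>4/3$. The left side of (31) is less than $2+\kappa$, and Lemma 2.4(iv) gives $2+\kappa<\frac{49}{25}\kappa^2\le K^2$.

If $1<\lambda\le(1+\sqrt5)/2$, then $|c|\le1-c^2$. By convexity of the tangent on $(0,\pi/2)$,

$$\sin\vartheta\le\tan\vartheta\le\frac{\tan\phi+\tan\phi'}2=\frac{xy}{x^2-c^2}\le\frac y{\kappa(1-c^2)}.$$

Hence the left side of (31) is at most $1+y\le1+2\psi\kappa<\kappa^2(1+\psi)^2\le K^2$. Thus (4) implies $\tan\eta<\psi$.

*Step 3: the contradiction.* Observe that

$$g'=\tfrac12(Z+c)+\tfrac12|Z-c|e^{i\phi},\qquad x=\tfrac12(Z+c)+\tfrac12|Z-c|e^{-i\phi'}.$$

Therefore $\delta'(r'-r)=g'-x=i|Z-c|e^{i\eta}\sin\vartheta\ne0$. Since $p'\perp r'-r$, the vector $p'$ is a real multiple of $e^{i\eta}$. It is nonzero, because $|d'|\ge K>1+\psi>|s'|$. As $b\perp p'$, we can write $b-i\psi p'=i\mu e^{i\eta}$ with $\mu\in\mathbb R$.

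Put $k=|r'|/(1-\psi^2)$. From (29),

$$d'=ke^{i\eta}(e^{i\vartheta}+\psi),\qquad d'-r'=k\psi e^{i\eta}(1+\psi e^{i\vartheta}).$$

It follows that $d'-r'-i\psi d'=e^{i\eta}(P-iQ)$, where

$$P=k\psi(1+\psi\cos\vartheta+\sin\vartheta)>0,\qquad Q=k\psi\big(\cos\vartheta+\psi(1-\sin\vartheta)\big)>0.$$

The transformation $(u,v)\mapsto(u,v-i\psi u)$ preserves monotonicity. Applied to (15), it shows that the four pairs

$$(0,0),\qquad(d,0),\qquad(p',i\mu e^{i\eta}),\qquad(s',f),\quad f:=e^{i\eta}\big(P-i(Q-\mu)\big),$$

form a monotone set. Comparing the second and third pairs gives $\mu(\sin\eta-\psi\cos\eta)\ge0$, so $\mu\le0$ by Step 2. Comparing the fourth pair with the second and with the first gives

$$\operatorname{Re}f\le0,\qquad c\operatorname{Re}f+\psi\operatorname{Im}f\ge0.\tag{32}$$

If $c\le0$, then $\eta\ge0$ by (30), and $\operatorname{Re}f=P\cos\eta+(Q-\mu)\sin\eta>0$. If $c>0$, then $\eta<0$, and $\operatorname{Im}f=P\sin\eta-(Q-\mu)\cos\eta<0$. Each case contradicts (32), and the lemma follows. □
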